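# The Price of Geodesic Interpolation under Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for multi-treatment causal inference place $K$ treatments in a latent space $\mathbb R^m$ and decode straight lines into paths of outcome distributions. We study how much Wasserstein length this decoding must add. We construct $K$ outcome laws on $\mathbb R^3$ whose Wasserstein distances are exactly Euclidean, yet every decoder stretches some latent segment by a factor of at least $(\log K)^{3/8-o(1)}$. Conversely, we give a decoder with stretch $O(\sqrt{\min\{m,\log K\}})$. This rate is optimal among decoders whose distance to each observed law is at most a constant times the latent distance. For outcomes in general geodesic spaces, the order $\sqrt m$ is optimal without that restriction.

## 1. Introduction

A model with many treatments is more useful if it can predict outcomes for treatments that lie between the observed ones. Liang & Zhang (2026) pursue this with Multi-Treatment CausalEGM. They learn a treatment embedding and penalize its departure from an isometry. They then argue that the generator turns latent lines into Wasserstein geodesics (their Section 5.2 and Appendix D.4). Their evidence consists of experiments with scalar outcomes and seven or eight treatments.

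Their framework is designed to have costs that do not grow with $K$, so one would like a guarantee of this kind for interpolation. It is known that some families of laws have no good Euclidean embedding (Andoni et al., 2018). We remove that obstacle and ask: *if the outcome laws are known and the embedding penalty is exactly zero, how well can any generator interpolate?* Appendix A discusses related work.

Our contributions are:

1. We prove a lower bound of $(\log K)^{3/8}/(\log\log K)^{1/8}$ on the stretch for three-dimensional outcomes, and of $m^{3/8}$ in terms of the latent dimension. The proof couples two obstructions, each of which gives only the exponent $1/4$ on its own.
2. We construct a decoder with stretch $O(\sqrt{\min\{m,\log K\}})$, independent of the outcome dimension. It is optimal among decoders that stay close to the observed laws.
3. For general geodesic outcome spaces, we determine the optimal stretch in latent dimension $m$: it lies between $\sqrt m/4$ and $72\sqrt m$.

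## 2. Framework

Fix a covariate value, and let $P_j$ be the conditional law of the potential outcome $Y(j)$. The laws belong to the Wasserstein space $(\mathcal P_2(\mathcal Y),\mathcal W_2)$, where $\mathcal Y$ is a complete separable geodesic space, usually $\mathbb R^d$. Every finite family of laws arises in a randomized experiment, so confounding and sampling error play no role below.

**Embeddings.** An embedding assigns distinct points $e_j\in\mathbb R^m$ to the treatments. It is *admissible* if
$$\mathcal W_2(P_j,P_k)\le |e_j-e_k|\quad\text{for all }j,k,$$
and *isometric* if equality always holds.

**Decoders.** A decoder is a map $F:\operatorname{conv}\{e_j\}\to\mathcal P_2(\mathcal Y)$ with $F(e_j)=P_j$. Its *stretch* and its *drift* are
$$L(F)=\sup_{z\ne z'}\frac{\mathcal W_2(F(z),F(z'))}{|z-z'|},\qquad A(F)=\sup_{j,\ z\ne e_j}\frac{\mathcal W_2(F(z),P_j)}{|z-e_j|}.$$

The stretch is the worst ratio between the length of a decoded segment and its latent length. The drift measures how far decoded laws stray from the observed ones, and $A(F)\le L(F)$. If the embedding is isometric and $L(F)=1$, every segment between two treatments decodes to a geodesic.

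**The price of interpolation.** Fix $d\ge3$. Let $\mathsf L(K,m)$ be the supremum of $\inf_F L(F)$ over families of at most $K$ laws on $\mathbb R^d$ with an admissible embedding in $\mathbb R^m$. Define $\mathsf L_A(K,m)$ in the same way, allowing only decoders with $A(F)\le A$. Both quantities are at least $1$ for $K\ge2$.

**Remark 2.1 (Scalar outcomes).** Quantile functions identify $\mathcal P_2(\mathbb R)$ with a closed convex subset of $L^2(0,1)$. Kirszbraun's theorem then gives $L(F)\le1$ for every admissible embedding. Experiments with scalar outcomes therefore cannot reveal the effect studied here.

Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm of a matrix.

## 3. Theoretical Analysis

We first describe the hard outcome laws, then state the lower and upper bounds. Proofs are in Appendix C.

### 3.1 A Lower Bound for Exactly Euclidean Families

Andoni et al. (2018) showed that the square root of any finite metric embeds almost isometrically in $\mathcal P_2(\mathbb R^3)$, using chains of atoms. We need a version that also controls every other law a decoder might output.

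**Lemma 3.1 (Laws with localized probes).** Let $(I,\rho)$ be a finite metric space and $0<\varepsilon<1$. There are a finite set $S\subset\mathbb R^3$, laws $(P_j)_{j\in I}$ on $S$, and functions $\beta_j:\mathbb R^3\to[0,\infty)$ with the following properties, where $\Delta=\operatorname{dist}(\cdot,S)$.

(a) $\rho(j,k)/(1+\varepsilon)\le\mathcal W_2^2(P_j,P_k)\le\rho(j,k)$.

(b) Each $\beta_j$ is $1$-Lipschitz and at most $\Delta$. At each point, at most two of the $\beta_j$ are nonzero.

(c) For every $\ell$-Lipschitz $f:I\to\mathbb R^n$ there is a bounded map $\Psi_f:\mathbb R^3\to\mathbb R^n$, with bounded Lipschitz derivative, such that $\int\Psi_f\,dP_j=f(j)$ for all $j$, and
$$\|D\Psi_f\|\le4(1+\varepsilon)\ell\,\Delta,\qquad \|D\Psi_f\|\le4(1+\varepsilon)\ell\Big(\sum_{j:f(j)\ne0}\beta_j^2\Big)^{1/2}+\varepsilon\ell\,\Delta .$$

The *probe* $\Psi_f$ is flat on $S$. To change its mean, a decoder must put mass in the gaps between atoms. The function $\beta_j$ detects mass in the gaps associated with treatment $j$.

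**Theorem 3.2 (Lower bound).** Let $n,N\ge1$ be integers and $R\ge4$. There is a family of at most $(2R+1)^n2^N$ finitely supported laws on $\mathbb R^3$ that has both an isometric embedding and an admissible embedding in $\mathbb R^{n+N}$.

Take either of these embeddings, or any embedding in any dimension with $|e_j-e_k|\le\mathcal W_2(P_j,P_k)$. Then every decoder $F$ satisfies
$$L(F)^2\ \ge\ \frac1{342}\sqrt{\frac{nN}{R}}\qquad\text{whenever}\qquad R\ge2+\min\{\sqrt n,\ 5A(F)^2\}.$$
In particular, for $R=4\sqrt n$, every decoder has
$$L(F)\ge N^{1/4}n^{1/8}/27 .$$

The treatments combine a dose vector in $\mathbb R^n$ with $N$ binary switches. To follow all $n$ dose directions, the decoder needs a lot of mass in the gaps. That mass is useful only if it is associated with nearly correct switch values. By expansion of the Boolean cube, flipping one switch forces the decoder to relocate, on average, a constant fraction of it. A single flip, however, is a very short latent step. The dose directions thus bound the mass from below, and the switches bound it from above.

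### 3.2 A Decoder with Square-Root Stretch

Mixing the observed laws does not work, since $\mathcal W_2(\delta_0,(1-\tau)\delta_0+\tau\delta_1)=\sqrt\tau$. Our decoder draws two nearby treatments independently and mixes over the whole geodesic between their laws.

**Theorem 3.3 (Upper bound).** Let $\mathcal Y$ be any complete separable geodesic space, and let $K\ge2$ laws be admissibly embedded in $\mathbb R^m$. There is a decoder with
$$A(F)\le7,\qquad L(F)\le72\sqrt m .$$
There is also a decoder with $A(F)\le14$ and $L(F)\le C\sqrt{\log K}$, where $C$ is universal.

### 3.3 Scaling with the Number of Treatments

**Corollary 3.4.** There are universal constants $c,C>0$ such that the following hold for $K\ge16$.

(i) $c\,m^{3/8}\le\sup_K\mathsf L(K,m)\le72\sqrt m$. For $m\ge\log K$,
$$c\,\frac{(\log K)^{3/8}}{(\log\log K)^{1/8}}\le\mathsf L(K,m)\le C\sqrt{\log K}.$$

(ii) For every $A\ge14$,
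$$c\sqrt{\frac1A\min\Big\{m,\frac{\log K}{\log A}\Big\}}\le\mathsf L_A(K,m)\le C\sqrt{\min\{m,\log K\}} .$$
Hence $\mathsf L_A(K,m)=\Theta\big(\sqrt{\min\{m,\log K\}}\big)$ for each fixed $A\ge14$.

When the latent dimension is unrestricted, the lower bounds in $K$ hold for isometric embeddings.

## 4. Generative Models and Geometry

### 4.1 Consequences for Generators

Suppose a generator $Y=\mathcal G(\zeta,z)$, with noise $\zeta$, reproduces the laws $P_j$ and satisfies
$$\mathbb E|\mathcal G(\zeta,z)-\mathcal G(\zeta,z')|^2\le\Lambda^2|z-z'|^2 .$$
Its output laws form a decoder with $L(F)\le\Lambda$. Theorem 3.2 therefore bounds $\Lambda$ from below for every architecture and training method.

Learning a different embedding does not help. After rescaling, the theorem bounds the product of $L(F)$ and the Lipschitz constant of the encoder $P_j\mapsto e_j$.

These bounds concern the whole convex hull, which represents the unseen treatments. If only the segments between observed treatments matter and they do not cross, each can be decoded separately as a geodesic.

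### 4.2 Outcomes in Geodesic Spaces

Geodesic causal inference (Kurisu et al., 2024) motivates outcomes that are not vectors. Over general geodesic spaces, Theorem 3.3 is sharp with no condition on the drift.

**Theorem 4.1.** For every $m$, there are a compact metric graph $\mathcal Y$ and finitely many laws on it, isometrically embedded in $\mathbb R^m$, such that every decoder has $L(F)\ge\sqrt m/4$.

## 5. Conclusion

An exactly isometric treatment embedding does not give an interpolation guarantee independent of $K$. With bounded drift, the best guarantee has order $\sqrt{\min\{m,\log K\}}$. Two questions are not settled here. For Euclidean outcomes and unrestricted drift, we only place the optimal exponent in $[3/8,1/2]$. Our lower bound also does not cover outcomes in $\mathbb R^2$.

## Impact Statement

This work is theoretical. It shows that a small embedding loss does not by itself justify predictions for untested interventions.

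## References

- Ambrosio, L. and Gigli, N. A user's guide to optimal transport. In *Modelling and Optimisation of Flows on Networks*, Springer, 2013.
- Ambrosio, L. and Puglisi, D. Linear extension operators between spaces of Lipschitz maps and optimal transport. arXiv:1609.01450, 2016.
- Andoni, A., Naor, A., and Neiman, O. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
- Friedman, J. and Tillich, J.-P. Generalized Alon–Boppana theorems and error-correcting codes. *SIAM J. Discrete Math.*, 2005.
- Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- Johnson, W. B., Lindenstrauss, J., and Schechtman, G. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*, 1986.
- Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- Kurisu, D., Zhou, Y., Otsu, T., and Müller, H.-G. Geodesic causal inference. Preprint, 2024.
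- Lavenant, H. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 2019.
- Lee, J. R. and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- Li, C. T. and Anantharam, V. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- Liang, W. and Zhang, Z. Causal representation learning with optimal compression under complex treatments. arXiv:2603.11907, 2026.
- Mendel, M. and Naor, A. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 2013.
- Naor, A. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.
-​ Schoenberg, I. J. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Related Work

**Wasserstein geometry.** The chains of atoms in Lemma 3.1, and conclusion (a), are due to Andoni et al. (2018). We use a different layout in order to obtain (b) and (c). Their nonembeddability results do not apply to our families, which are isometrically Euclidean. Li & Anantharam (2019) show that, in dimension at least two, no joint coupling of all laws is pairwise optimal up to a constant for quadratic cost. Our lower bound concerns only marginal laws and does not require shared noise.

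**Lipschitz extension.** A decoder is a Lipschitz extension of $e_j\mapsto P_j$. Lavenant (2019) extends $\mathcal W_2$-Lipschitz maps from the boundary of a domain, and notes that his construction does not control the new Lipschitz constant by the original one.

For Banach-valued maps on subsets of $\mathbb R^m$, Lee & Naor (2005) obtain the constant $O(\sqrt m)$, and Mendel & Naor (2013) prove a lower bound of order $m^{1/4}$; see Naor (2021) for the history. The upper bound relies on linear averaging, which suits $\mathcal W_1$ (Ambrosio & Puglisi, 2016) but is not Lipschitz for $\mathcal W_2$. Our exponent $3/8$ uses the quadratic cost, and we make no claim about the Banach-valued problem.

**Borrowed tools.** Smoothing a nearest-point map at the scale of the distance to the data follows Johnson et al. (1986) and Lee & Naor (2005). Lemma C.2 is a standard trace argument. Lemma C.3 is a simple case of the eigenvalue bound for Hamming balls; see Friedman & Tillich (2005).

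## Appendix B. Theoretical Supplement

We use four classical results.

**(F1)** A $\lambda$-Lipschitz map from a subset of a Hilbert space into a closed convex subset of a Hilbert space has a $\lambda$-Lipschitz extension to the whole space, with values in the same convex set (Kirszbraun, 1934, followed by projection).

**(F2)** A symmetric matrix $(D_{jk})$ with zero diagonal has the form $|e_j-e_k|^2$ if and only if it is of *negative type*: $\sum\alpha_j\alpha_kD_{jk}\le0$ whenever $\sum\alpha_j=0$. Matrices of unsquared Euclidean distances are of negative type (Schoenberg, 1938).

**(F3)** Any $K\ge2$ Euclidean points admit a map $\kappa$ into dimension $O(\log K)$ with $|e_j-e_k|\le|\kappa(e_j)-\kappa(e_k)|\le2|e_j-e_k|$ (Johnson & Lindenstrauss, 1984).

**(F4)** For random laws $\mu,\nu$, we have $\mathcal W_2^2(\mathbb E\mu,\mathbb E\nu)\le\mathbb E\,\mathcal W_2^2(\mu,\nu)$ (Villani, 2009, Theorem 4.8). If $\mathcal Y$ is complete, separable and geodesic, then $\mathcal P_2(\mathcal Y)$ is geodesic (Ambrosio & Gigli, 2013).

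## Appendix C. Proofs

### C.1 Preliminaries and auxiliary tools

Let $B_R\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin. Let $\mathcal N\subset B_R$ be a maximal set with pairwise distances at least $1$. Every point of $B_R$ is within distance $1$ of $\mathcal N$. Comparing volumes gives $|\mathcal N|\le(2R+1)^n$.

**Lemma C.1 (Differentiating a probe).** Let $\Psi=(\psi_1,\dots,\psi_n):\mathcal Y\to\mathbb R^n$ be bounded. Suppose that
$$|\psi_i(y')-\psi_i(y)|\le\sigma_i(y)\,d_{\mathcal Y}(y,y')+C_0\,d_{\mathcal Y}(y,y')^2$$
for bounded Borel functions $\sigma_i\ge0$ and a finite $C_0$. If $G:B_R\to\mathcal P_2(\mathcal Y)$ is $L$-Lipschitz, then $u(z)=\int\Psi\,dG(z)$ is Lipschitz and
$$\|Du(z)\|^2\le L^2\int\sum_i\sigma_i^2\,dG(z)\quad\text{a.e.}$$

*Proof.* Integrating against an optimal coupling and using Cauchy–Schwarz gives
$$|u_i(z')-u_i(z)|\le L|z-z'|\,\|\sigma_i\|_{L^2(G(z))}+C_0L^2|z-z'|^2 .$$
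Thus $u$ is Lipschitz on $B_R$. At each point of differentiability, $|\nabla u_i(z)|\le L\|\sigma_i\|_{L^2(G(z))}$. Square and sum over $i$. ∎

**Lemma C.2 (Following $n$ directions).** Let $u:B_R\to\mathbb R^n$ be Lipschitz with $\|Du\|\le h$ a.e. Then $h\ge\sqrt n/2$ under either of these conditions:

(i) $|u(z)-z|\le R/2$ for all $z$;

(ii) $u(x)=x$ for all $x\in\mathcal N$, and $R\ge\sqrt n+2$.

*Proof.* By the divergence theorem, the average of $\operatorname{div}u$ over $B_R$ is $n/R$ times the average of $\langle u(z),z/R\rangle$ over $\partial B_R$. Under (i), it is therefore at least $n/2$. Since $\operatorname{div}u\le\sqrt n\,h$, the claim follows.

Under (ii), suppose that $h<\sqrt n/2$. The map $u$ is $h$-Lipschitz and fixes $\mathcal N$, so $|u(z)-z|\le h+1\le R/2$. Case (i) now gives a contradiction. ∎

For $t\in\{0,1\}^N$, write $t^i$ for $t$ with coordinate $i$ flipped. Let $d_H$ denote Hamming distance.

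**Lemma C.3 (Expansion of the cube).** If $v:\{0,1\}^N\to\mathbb R$ is supported in a Hamming ball of radius $N/16$, then
$$\sum_tv(t)^2\le\frac1N\sum_t\sum_i\big(v(t)-v(t^i)\big)^2 .$$

*Proof.* Write each edge as $(t,t')$, with $t'$ farther from the center of the ball, and use $2v(t)v(t')\le v(t)^2/4+4v(t')^2$. A point of the support is the nearer endpoint of at most $N$ edges and the farther endpoint of at most $N/16$. Hence $\sum_t\sum_iv(t)v(t^i)\le\frac N2\sum_tv(t)^2$. Expanding the squares proves the claim. ∎

### C.2 Proof of Lemma 3.1

Write $I=\{1,\dots,K\}$, and let $M$ be a large integer. Put $M_{jk}=\lfloor M/\rho(j,k)\rfloor$ for $j\ne k$, and $M_{jj}=M^2$.

**Step 1: The network.** Consider the following segments in $\mathbb R^3$:

- the lower rails $\{j\}\times[1,K]\times\{-1\}$;
- the upper rails $[1,K]\times\{k\}\times\{2\}$;
- the wires $\{(j,k)\}\times[-1,2]$, for all $j,k\in I$.

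On the middle part $\{(j,k)\}\times[0,1]$ of each wire, place points with spacing $1/M_{jk}$. On the rest of the network, use spacing $M^{-2}$. Include all integer points of the network. Call this set $S_0$, and let $\Delta_0=\operatorname{dist}(\cdot,S_0)$. Define
$$\nu_j=\delta_{(j,j,-1)}+\sum_{p\in S_0}\delta_p .$$
These measures have common mass $Q=|S_0|+1$. Let $T_{jk}$ be the optimal quadratic transport cost between $\nu_j$ and $\nu_k$.

For $j\ne k$, a simple path joins $(j,j,-1)$ to $(k,k,-1)$ through lower rail $j$, wire $(j,k)$, upper rail $k$ and wire $(k,k)$. Moving one unit from each point of this path to the next transforms $\nu_j$ into $\nu_k$. So $T_{jk}\le1/M_{jk}+(2K+5)M^{-2}$, and for large $M$,
$$MT_{jk}\le(1+\varepsilon)\rho(j,k).\tag{1}$$

**Step 2: The detectors.** Set
$$\beta_j^0(y)=\min\Big\{\Delta_0(y),\ \max\big\{0,\ \tfrac12-|y_1-j|,\ \tfrac12-|y_2-j|\big\}\Big\}.$$
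These functions satisfy (b) with $\Delta_0$ in place of $\Delta$. If $y$ is within $1/4$ of a point of $S_0$ on wire $(j,k)$, then $\beta_j^0(y)=\beta_k^0(y)=\Delta_0(y)$.

**Step 3: The probes.** Fix a smooth nonnegative partition of unity $\theta_1,\dots,\theta_K$ on $\mathbb R$, with bounded derivatives and with $\theta_j=1$ on $[j-\frac14,j+\frac14]$. Define $g_{jk}$ by $g_{jk}(0)=0$ and
$$g_{jk}'(\tau)=4M_{jk}\operatorname{dist}(\tau,M_{jk}^{-1}\mathbb Z)\,\mathbf 1_{[0,1]}(\tau).$$
Then $g_{jk}$ equals $0$ below $0$, equals $1$ above $1$, and fixes the multiples of $1/M_{jk}$ in $[0,1]$. Its derivative lies in $[0,2]$ and is $4M_{jk}$-Lipschitz. The derivative vanishes at the height of every point of $S_0$ on wire $(j,k)$.

For an $\ell$-Lipschitz map $f$, put
$$\Psi^0(y)=\sum_{j,k}\theta_j(y_1)\theta_k(y_2)\Big[f(j)+g_{jk}(y_3)\big(f(k)-f(j)\big)\Big].$$
This map is bounded and has a bounded Lipschitz derivative. Since $\sum_j\theta_j'=0$, the derivative depends only on differences of values of $f$. Hence $\|D\Psi^0\|\le H\ell$, with $H$ independent of $M$ and $f$. Take $M\ge8H/\varepsilon$.

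Let $p\in S_0$ and $|y-p|<1/4$. If $p$ is on a rail, $\Psi^0$ is constant on this ball. If $p$ is on wire $(j,k)$, then
$$\Psi^0(y)=f(j)+g_{jk}(y_3)\big(f(k)-f(j)\big),\tag{2}$$
and so $\|D\Psi^0(y)\|\le4M_{jk}\,\ell\rho(j,k)\,|y-p|\le4M\ell|y-p|$. This derivative is zero unless $f(j)\ne0$ or $f(k)\ne0$. Choosing $p$ nearest to $y$ and using Step 2, we get
$$\|D\Psi^0\|\le4M\ell\min\Big\{\Delta_0,\Big(\sum_{f(j)\ne0}(\beta_j^0)^2\Big)^{1/2}\Big\}\quad\text{where }\Delta_0<\tfrac14.\tag{3}$$
On the remaining region,
$$\|D\Psi^0\|\le4H\ell\Delta_0\le\tfrac\varepsilon2M\ell\Delta_0\quad\text{where }\Delta_0\ge\tfrac14.\tag{4}$$

**Step 4: The lower bound on the cost.** We claim that
$$|\Psi^0(p)-\Psi^0(p')|\le M\ell|p-p'|^2\quad\text{for }p,p'\in S_0 .$$
If $|p-p'|\ge1/4$, this follows from $\|D\Psi^0\|\le H\ell$. Otherwise, the difference is zero unless both points lie on one wire $(j,k)$ with $j\ne k$.

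In that case, clip their heights to $[0,1]$. The clipped heights differ by a multiple $\tau$ of $1/M_{jk}$, with $0\le\tau\le|p-p'|$. By (2), the difference is at most $\ell\rho(j,k)\tau\le\ell\rho(j,k)M_{jk}\tau^2\le M\ell\tau^2$. This proves the claim.

Apply it to $f=\rho(j,\cdot)$ and integrate against an optimal plan from $\nu_j$ to $\nu_k$. This gives
$$\rho(j,k)\le MT_{jk}.\tag{5}$$

**Step 5: Rescaling.** Let $\lambda^2=QM/(1+\varepsilon)$, and let $P_j$ be the image of $\nu_j/Q$ under $y\mapsto\lambda y$. Define
$$S=\lambda S_0,\qquad\beta_j(y)=\lambda\beta_j^0(y/\lambda),\qquad\Psi_f(y)=Q\Psi^0(y/\lambda)-\sum_{p\in S_0}\Psi^0(p).$$
Then $\mathcal W_2^2(P_j,P_k)=MT_{jk}/(1+\varepsilon)$, so (1) and (5) give (a). Property (b) is preserved by scaling. Also, $\int\Psi_f\,dP_j=\Psi^0(j,j,-1)=f(j)$. Finally, $QM/\lambda^2=1+\varepsilon$, so (3) and (4) give both bounds in (c). ∎

### C.3 Proof of Theorem 3.2

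**Step 1: The family.** Let $I=\mathcal N\times\{0,1\}^N$ and $a=32R/N$. Write $j=(x_j,s_j)$ for $j\in I$, and define
$$\rho_0(j,k)=|x_j-x_k|+a\,d_H(s_j,s_k),\qquad \rho(j,k)=\tfrac9{10}\rho_0(j,k)+\tfrac1{10}\min\{1,a\}\,\mathbf 1_{j\ne k}.$$
Both are metrics, and $\frac9{10}\rho_0\le\rho\le\rho_0$. Apply Lemma 3.1 to $\rho$ with $\varepsilon\le1/(8N)$.

By (F2), $\rho_0$ is of negative type. The indicator term makes $\sum\alpha_j\alpha_k\rho(j,k)$ strictly negative for every nonzero $\alpha$ with zero sum. This is an open condition, so for small $\varepsilon$ it also holds for $\mathcal W_2^2(P_j,P_k)$. By (F2), the laws have an isometric embedding.

Next, put $\iota(z,t)=(z,\sqrt a\,t)\in\mathbb R^{n+N}$. Since $\mathcal N$ is $1$-separated,
$$\mathcal W_2^2(P_j,P_k)\le\rho_0(j,k)\le|\iota(j)-\iota(k)|^2 .$$
So $\iota$ restricted to $I$ is an admissible embedding.

**Step 2: Pulling back the decoder.** Every embedding in the statement satisfies $|e_j-e_k|\le|\iota(j)-\iota(k)|$. By (F1), the map $\iota(j)\mapsto e_j$ extends to a $1$-Lipschitz map $\kappa:\mathbb R^{n+N}\to\operatorname{conv}\{e_j\}$.

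Let $F$ be a decoder with $L=L(F)<\infty$ and $A=A(F)$. Set $G(z,t)=F(\kappa(\iota(z,t)))$. Then $G(\cdot,t)$ is $L$-Lipschitz, $G(x,t)=P_{(x,t)}$ for $x\in\mathcal N$, and
$$\mathcal W_2\big(G(z,t),G(z,t^i)\big)\le L\sqrt a.\tag{6}$$
For $z\in B_R$, choose $x\in\mathcal N$ with $|x-z|\le1$. Since $P_{(x,t)}$ is supported on $S$,
$$\|\Delta\|_{L^2(G(z,t))}\le\mathcal W_2\big(G(z,t),P_{(x,t)}\big)\le A\le L.\tag{7}$$

**Step 3: The switches limit the mass in the gaps.** For a law $\mu$, define $b(\mu)\in\mathbb R^I$ by $b_j(\mu)=\|\beta_j\|_{L^2(\mu)}$. Lemma 3.1(b) gives
$$\sum_j|\beta_j(y)-\beta_j(y')|^2\le4|y-y'|^2,\qquad\sum_j\beta_j^2\le2\Delta^2 .$$
Using the reverse triangle inequality in $L^2$ of an optimal coupling, we obtain
$$|b(\mu)-b(\mu')|\le2\mathcal W_2(\mu,\mu'),\qquad|b(\mu)|\le\sqrt2\,\|\Delta\|_{L^2(\mu)}.\tag{8}$$

Let $\eta(r)=\min\{1,(2-32r/N)_+\}$. This function is $(32/N)$-Lipschitz, equals $1$ for $r\le N/32$, and vanishes for $r\ge N/16$. Define
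$$v_j(z,t)=\eta\big(d_H(s_j,t)\big)\,b_j(G(z,t)).$$
By (6)–(8) and $R\ge4$,
$$|v(z,t)-v(z,t^i)|\le2L\sqrt a+\frac{32\sqrt2\,L}{N}\le24\sqrt2\,L\sqrt{R/N}\le34L\sqrt{R/N}.$$
For fixed $z$ and $j$, the function $v_j(z,\cdot)$ is supported in a Hamming ball of radius $N/16$. Apply Lemma C.3 and sum over $j$. With $t$ uniform on the cube,
$$\big(\mathbb E_t|v(z,t)|^2\big)^{1/2}\le34L\sqrt{R/N}\quad\text{for every }z\in B_R.\tag{9}$$

**Step 4: Reading off the dose.** For each $t$, define
$$f_t(j)=x_j\big(1-32\,d_H(s_j,t)/N\big)_+ .$$
Since $|x_j|\le R$, this map is $1$-Lipschitz for $\rho_0$, and hence $\frac{10}9$-Lipschitz for $\rho$. Let $\Psi_t$ be its probe. By Lemma 3.1(c) and $\varepsilon\le1/(8N)$,
$$\|D\Psi_t\|\le5\Delta,\qquad\|D\Psi_t\|\le5\Big(\sum_{j:\,d_H(s_j,t)<N/32}\beta_j^2\Big)^{1/2}+\frac\Delta N.\tag{10}$$

Define
$$u(z)=\mathbb E_t\int\Psi_t\,dG(z,t).$$
For $x\in\mathcal N$, we have $u(x)=\mathbb E_tf_t(x,t)=x$.

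Apply Lemma C.1 for each $t$, taking $\sigma_i$ to be the norm of the gradient of the $i$th coordinate of $\Psi_t$. Together with (7), (9) and (10), it gives, almost everywhere,
$$\|Du(z)\|\le L\,\mathbb E_t\Big[5|v(z,t)|+\frac LN\Big]\le171L^2\sqrt{R/N}=:h .$$

**Step 5: The dose directions force $h$ to be large.** If $R\ge\sqrt n+2$, Lemma C.2(ii) gives $h\ge\sqrt n/2$.

Suppose instead that $R\ge5A^2+2$. Integrating the first bound of (10) along a segment gives $|\Psi_t(y)-\Psi_t(p)|\le\frac52|y-p|^2$ for $p\in S$. Integrating this against an optimal coupling in (7) yields
$$|u(z)-z|\le\tfrac52A^2+1\le R/2 .$$
Lemma C.2(i) again gives $h\ge\sqrt n/2$.

In both cases, $L^2\ge\sqrt{nN/R}/342$. For $R=4\sqrt n$, this becomes $L^2\ge N^{1/2}n^{1/4}/684$, and $\sqrt{684}<27$. ∎

### C.4 Proof of Theorem 3.3

**Step 1: Mixing along geodesics.** By (F4), choose constant-speed geodesics $(P_{jk}^\tau)_{\tau\in[0,1]}$ from $P_j$ to $P_k$, with $P_{kj}^\tau=P_{jk}^{1-\tau}$ and $P_{jj}^\tau=P_j$. For probability vectors $w,w'$, define
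$$\mathcal B(w,w')=\sum_{j,k}w_jw_k'\int_0^1P_{jk}^\tau\,d\tau .$$
This expression is symmetric in $w$ and $w'$. Suppose the laws charged by $w$ or $w'$ form a set of diameter at most $D$. We claim that
$$\mathcal W_2\big(\mathcal B(w,w),\mathcal B(w',w')\big)\le6D\,|\sqrt w-\sqrt{w'}|,\tag{11}$$
where square roots are taken coordinatewise.

Fix $j$ in the support of $w$ or $w'$. We couple the measures $w\otimes\mathrm{Leb}$ and $w'\otimes\mathrm{Leb}$ on pairs $(k,\tau)$. For each $k$ with $\bar w_k=\max\{w_k,w_k'\}>0$, put $\delta_k=|w_k-w_k'|/\bar w_k$.

Match the interval $[\delta_k,1]$ on the heavier side with $[0,1]$ on the lighter side, by the increasing affine map. This matches mass $\bar w_k(1-\delta_k)$, and the corresponding laws $P_{jk}^\tau$ are at distance at most $D\delta_k$.

Couple the remaining mass arbitrarily. The remainder at index $k$ has mass $\bar w_k\delta_k$, and its laws are within $D\delta_k$ of $P_j$. A pair with indices $k,k'$ therefore has squared distance at most $2D^2(\delta_k^2+\delta_{k'}^2)$. The total cost is at most
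$$2D^2\sum_k\bar w_k\delta_k^2=2D^2\sum_k\frac{(w_k-w_k')^2}{\bar w_k}\le8D^2|\sqrt w-\sqrt{w'}|^2 .$$

Average over $j$ and use (F4). Each of $\mathcal B(w,w)$ and $\mathcal B(w',w')$ is then within $\sqrt8\,D|\sqrt w-\sqrt{w'}|$ of $\mathcal B(w,w')$. This proves (11).

**Step 2: A smoothing kernel.** Let $\xi\in\mathbb R^m$ have density proportional to $(1-|\xi|^2)_+^{4m}$. Let $q_{z,r}$ be the density of $z+r\xi$. Its square root is $C^1$ with compact support, so $(z,r)\mapsto\sqrt{q_{z,r}}$ is a $C^1$ map into $L^2$ for $r>0$.

The variable $U=|\xi|^2$ has the $\mathrm{Beta}(m/2,4m+1)$ distribution. The location score in a unit direction $\omega$ and the scale score are
$$\frac{8m\langle\xi,\omega\rangle}{r(1-U)}\qquad\text{and}\qquad\frac1r\Big(\frac{8mU}{1-U}-m\Big).$$
They are orthogonal, since the first is odd in $\xi$ and the second is even. Beta integrals give their second moments:
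$$\frac{36m^2}{(4m-1)r^2}\le\frac{12m}{r^2}\qquad\text{and}\qquad\frac{9m^2}{(4m-1)r^2}\le\frac{3m}{r^2}.$$
So if $z$ and $r$ each move at speed at most $1$, then $\sqrt{q_{z,r}}$ moves in $L^2$ at speed at most $\sqrt{15m}/(2r)\le2\sqrt m/r$.

**Step 3: The decoder.** Let $r(z)=\min_j|z-e_j|$, which is $1$-Lipschitz. Let $w_j(z)$ be the probability that $e_j$ is the embedded treatment nearest to $z+r(z)\xi$, with ties broken by index. Define, on all of $\mathbb R^m$,
$$F(z)=\mathcal B(w(z),w(z)).$$
Then $F(e_j)=P_j$. Moreover, $w_j(z)>0$ implies $|z-e_j|\le3r(z)$.

By admissibility, each law $P_{jk}^\tau$ appearing in $F(z)$ is within $3r(z)$ of $P_j$ or $P_k$. Hence it is within $6r(z)+|z-e_i|\le7|z-e_i|$ of any $P_i$. By (F4), $A(F)\le7$. In particular, $F$ is continuous at each $e_i$.

Now suppose $r(z)>0$, and let $z'\to z$. The reverse triangle inequality on each Voronoi cell, followed by Step 2, gives
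$$|\sqrt{w(z)}-\sqrt{w(z')}|\le\big\|\sqrt{q_{z,r(z)}}-\sqrt{q_{z',r(z')}}\big\|_{L^2}\le\Big(\frac{2\sqrt m}{r(z)}+o(1)\Big)|z-z'| .$$
We may apply (11) with $D=6r(z)+o(1)$. The pointwise Lipschitz constant of $F$ is therefore at most $72\sqrt m$ away from the finitely many points $e_j$. Splitting a segment at those points and using continuity gives $L(F)\le72\sqrt m$.

**Step 4: Dimension reduction.** Take $\kappa$ from (F3), and extend it to a $2$-Lipschitz map by (F1). The points $\kappa(e_j)$ form an admissible embedding in dimension $O(\log K)$. Let $F'$ be the decoder of Step 3 for these points. Then $F'\circ\kappa$ has drift at most $14$ and stretch $O(\sqrt{\log K})$. ∎

### C.5 Proof of Corollary 3.4

The upper bounds are Theorem 3.3. For the lower bounds it suffices to take $d=3$, because orthogonal projection onto $\mathbb R^3$ does not increase $\mathcal W_2$. Since $\mathsf L,\mathsf L_A\ge1$, we may assume that each claimed lower bound, without its factor $c$, exceeds a large constant.

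For the bound in $m$ in (i), apply Theorem 3.2 with $n=N=\lfloor m/2\rfloor$ and $R=4\sqrt n$.

For the bound in $K$, take
$$N=\Big\lfloor\frac{\log K}2\Big\rfloor,\qquad n=\Big\lfloor\frac{\log K}{2\log\log K}\Big\rfloor,\qquad R=4\sqrt n .$$
For large $K$, we have $n+N\le\log K$ and $2R+1\le\log K$. Hence $(2R+1)^n2^N\le K$, and $N^{1/4}n^{1/8}$ has the stated order.

For (ii), take
$$R=5A^2+2,\qquad n=N=\Big\lfloor\min\Big\{\frac m2,\frac{\log K}{\log(4R+2)}\Big\}\Big\rfloor .$$
There are at most $(4R+2)^n\le K$ laws. Every decoder with drift at most $A$ satisfies $L(F)^2\ge n/(342\sqrt R)$, which is the claimed bound. ∎

### C.6 Proof of Theorem 4.1

Take $n=m$ and $R=4\sqrt m$. Let $\mathcal Y$ be the complete metric graph on $\mathcal N$, in which the edge from $x$ to $x'$ has length $|x-x'|$. Set $P_x=\delta_x$ and $e_x=x$. By the triangle inequality, this embedding is isometric.

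Let $g(\tau)=\int_0^\tau4\min\{s,1-s\}\,ds$. At the point a fraction $\tau$ of the way from $x$ to $x'$, define
$$\Psi=x+g(\tau)(x'-x).$$
This does not depend on the orientation of the edge, because $g(\tau)+g(1-\tau)=1$.

The absolute arclength derivative of the $i$th coordinate is $\sigma_i=g'(\tau)|x_i-x_i'|/|x-x'|$. It vanishes at the vertices, and it is $4$-Lipschitz on $\mathcal Y$ because edges have length at least $1$. Integrating along geodesics verifies the hypothesis of Lemma C.1 with $C_0=2$. Also, $\sum_i\sigma_i^2\le4$.

Given a decoder $F$ with finite stretch, compose it with the projection from $B_R$ onto $\operatorname{conv}\mathcal N$ to obtain $G$. The map $u(z)=\int\Psi\,dG(z)$ fixes $\mathcal N$, and Lemma C.1 gives $\|Du\|\le2L(F)$ a.e. Lemma C.2(ii) now yields $L(F)\ge\sqrt m/4$. ∎
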